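# Safe Approximate Dynamic Programming via Validated Lipschitz Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe initial policies for approximate dynamic programming (ADP) can be computed from an estimate of the Lipschitz constant of an unmodeled nonlinearity. Consider a $\mathcal C^2$ nonlinearity of $d$ variables whose global Lipschitz constant is attained on the sampling domain. Chakrabarty et al. showed that $n$ noiseless uniform samples give a lower bound with error $O(\delta)$, with failure probability at most $3\exp(-\kappa n\delta^{2d-1})$. We construct an estimator whose failure probability is at most $3\exp(-\kappa n\delta^{d})$, for any prescribed $\kappa$ and all small $\delta$. It remains a high-confidence lower bound for every Lipschitz function, smooth or not, and the exponent $d$ is optimal for such estimators. For gradients of Hölder order $s\in(0,2]$ and small $\delta$, we also determine the sample complexity up to constant factors, jointly in $\delta$, the probability $\beta\le 1/20$ of an invalid bound, and the probability $\epsilon\le 1/20$ of an inaccurate one.

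**Index Terms.** Lipschitz constant estimation; sample complexity; confidence bounds; matrix inequalities; approximate dynamic programming.

## I. Introduction

Policy iteration on a physical system has to start from a policy that already stabilizes the system. If the unmodeled dynamics are Lipschitz, such a policy can be sought by semidefinite programming, using only a bound on the Lipschitz constant $L_\phi$. That bound must usually be learned from archival data. A value that is too small may produce an unsafe controller, and one that is too large may rule out a design that would have worked.

Classical estimators use slopes between sampled points [2], [3], [4]. The largest such slope never exceeds $L_\phi$, whatever the function may be, so smoothness is needed only to show that it is close to $L_\phi$. Chakrabarty, Jha, Buzzard, Wang and Vamvoudakis [1, Theorem 1] analyzed it for a $\mathcal C^2$ function of $d$ variables and $n$ uniform samples. They showed that, for small $\delta$, it is within $O(\delta)$ of $L_\phi$ with probability at least
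$$1-3\exp(-\kappa n\delta^{2d-1}).\tag{1}$$

Huang, Roberts and Calliess [5] later showed that the noiseless sample complexity of estimating $L_\phi$ has order $(K/\delta)^d$ when the Hessian is bounded by $K$. They attained this rate by local least squares. Thus the exponent $d$ is already known for point estimation. That guarantee concerns functions in the smooth class, however, and a fitted gradient need not be a lower bound on $L_\phi$.

One-sided confidence bounds without smoothness assumptions were studied by Donoho [6] for functionals of a density. Keslin [7] proves consistency of a lower confidence bound for a Lipschitz constant. The distinction between sure and probable certificates is also familiar in sample-based property testing [8]. To our knowledge, these works do not determine the sample complexity of lower confidence bounds for $L_\phi$.

In this paper we require an estimate to be *valid* for every Lipschitz function and *accurate* for smooth ones. We fit a surrogate on half of the data and check it on the other half, as in the reduction from testing to learning in [9]. The key observation is geometric: a surrogate that is too steep can be close to the true function only on a thin set. Agreement at many held-out points therefore certifies the slope of the surrogate.

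*Contributions.* All results concern noiseless values on a convex domain. The accuracy statements assume, as in [1], that the global Lipschitz constant is attained on that domain.

1. With a new estimator, we replace $2d-1$ by $d$ in (1) and allow any $\kappa$ (Corollary 1). For each fixed $\mathcal C^2$ function, $o(\delta^{-d})$ samples therefore suffice at fixed confidence. The samples may be dependent, provided their conditional densities are bounded above and below. No valid estimator achieves a smaller exponent for all $\mathcal C^2$ functions (Proposition 1).

2. Our main result (Theorem 2) gives matching upper and lower bounds. Let $L_\phi\le\Lambda$, and let the gradient have Hölder order $s\in(0,2]$ with constant $K$. Let $\beta,\epsilon\in[0,1/20]$, not both zero, be the permitted probabilities of invalidity and inaccuracy. For small $\delta$, the necessary and sufficient number of uniform samples has order
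$$\Big(\frac K\delta\Big)^{d/s}\left[\min\Big\{\log\frac1\epsilon,\ \log\frac{K}{\beta\delta}\Big\}+\min\Big\{\frac{\log(1/\beta)}{\log\log(1/\beta)},\ \Big(\frac\Lambda\delta\Big)^{\frac{d-1}4}\sqrt{\log\frac1\epsilon}\Big\}\right].$$

3. We derive finite-sample guarantees for the controller design of [1] (Theorem 3). When a correct smoothness bound is available, one version never releases an unsafe policy.

*Structure.* Section II formulates the problem. Section III presents the estimator and its guarantees. Section IV treats safe initialization, Section V gives a family of examples, and Section VI concludes.

*Notation.* Norms are Euclidean or the induced operator norms. The volume of a set $S$ is $|S|$, and $\mathcal B_r(q)$ is the closed ball of radius $r$ about $q$. The first coordinate of $q$ is $q^{(1)}$. Logarithms are natural. Unless stated otherwise, the constants $c,C>0$ and those implicit in $\asymp$ depend only on $d$, $s$, the domain $\mathbb X$ and the density bounds $p_\pm$ introduced below.

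## II. Problem Formulation

### A. Problem statement

We study the system
$$x_{t+1}=Ax_t+Bu_t+G\phi(q_t),\qquad q_t=C_qx_t\in\mathbb R^d,\tag{2}$$
where $\phi$ is an unknown scalar function with $\phi(0)=0$. We take the matrices as known and $G\ne0$, so each recorded transition reveals a pair $(q_j,\phi(q_j))$. These pairs are also the data of [1, Theorem 1].

Let $\mathbb X\subset\mathbb R^d$ be a known compact convex set with nonempty interior. Let $L_\phi$ be the Lipschitz constant of $\phi$ on $\mathbb X$.

**Assumption 1.** The samples $q_1,\dots,q_n$, $n\ge2$, lie in $\mathbb X$. Given its predecessors, each has a density on $\mathbb X$ with values in $[p_-,p_+]$, where $0<p_-\le p_+<\infty$ are known.

Independent uniform sampling is the case $p_\pm=1/|\mathbb X|$. The next assumption is used for accuracy, but not for validity.

**Assumption 2.** The function $\phi$ is $\mathcal C^1$ on $\mathbb R^d$, and its global Lipschitz constant equals $L_\phi$.

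This is implied by Assumptions 2–4 of [1].

**Definition 1.** For $s\in(0,2]$, the class $\mathcal F_s(K,\Lambda)$ consists of the functions that satisfy Assumption 2, have $L_\phi\le\Lambda$, and satisfy for all $q,q'\in\mathbb X$:

- if $s\le1$: $\|\nabla\phi(q)-\nabla\phi(q')\|\le K\|q-q'\|^s$;
- if $s>1$: $\phi\in\mathcal C^2$ and $\|\nabla^2\phi(q)-\nabla^2\phi(q')\|\le K\|q-q'\|^{s-1}$.

**Definition 2.** An estimator $T\in[0,\infty]$ is a measurable, possibly randomized, function of the data.

- It is *$\beta$-valid* if $\mathbf{Pr}(T>L_\phi)\le\beta$ for every Lipschitz function $\phi$.
- It is *$(\delta,\epsilon)$-accurate* if $\mathbf{Pr}(T<L_\phi-\delta)\le\epsilon$ for every $\phi\in\mathcal F_s(K,\Lambda)$.

Let $N(\delta,\beta,\epsilon)$ be the least $n$ for which an estimator has both properties under independent uniform sampling.

Our objective is to determine $N$.

### B. Local regularity

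**Definition 3.** A nondecreasing function $\omega\ge0$ is a *modulus* for $\phi\in\mathcal C^1$ if the following hold.

(M1) There are $q^*\in\mathbb X$ and a unit vector $v_*$ such that $v_*^\top\nabla\phi(q)\ge L_\phi-\omega(\|q-q^*\|)$ on $\mathbb X$.

(M2) For every $z\in\mathbb X$, some polynomial $\pi_z$ of degree at most two satisfies $|\phi(q)-\pi_z(q)|\le\|q-z\|\,\omega(\|q-z\|)$ on $\mathbb X$.

**Lemma 1.** Every $\phi\in\mathcal F_s(K,\Lambda)$ has the modulus $\omega(t)=Kt^s$. Every $\mathcal C^2$ function satisfying Assumption 2 has a modulus with $\omega(t)=o(t)$ as $t\to0$.

*Proof.* By convexity, $L_\phi=\max_{\mathbb X}\|\nabla\phi\|$. Choose a maximizer $q^*$ and a unit vector $v_*$ with $\nabla\phi(q^*)=L_\phi v_*$. For $s\le1$, both properties follow from the Hölder condition, with $\pi_z$ the first-order Taylor polynomial.

Now let $\phi\in\mathcal C^2$. By Assumption 2, $q^*$ maximizes $v_*^\top\nabla\phi$ over all of $\mathbb R^d$, so $\nabla^2\phi(q^*)v_*=0$. Let $\varpi$ be the modulus of continuity of $\nabla^2\phi$ on $\mathbb X$. Taylor's theorem gives (M1) and (M2) with $\omega(t)=t\varpi(t)$. This is $o(t)$, and it is at most $Kt^s$ on $\mathcal F_s(K,\Lambda)$ when $s>1$. ∎

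Shrinking $\mathbb X$ toward one of its points shows that there are $r_0>0$ and $C_{\mathbb X}\ge\sqrt d$ such that
$$\mathbb X\cap\mathcal B_{C_{\mathbb X}r}(q)\ \text{ contains a ball of radius }\sqrt d\,r\qquad(q\in\mathbb X,\ 0<r\le r_0).\tag{3}$$
Such a ball contains a cube of side $r$ in any orientation. It also contains a cube of the grid $r\mathbb Z^d$.

## III. Validated Lipschitz Learning

### A. Local surrogates

Let $J=(d+1)(d+2)/2$. Choose $J$ points of $(0,1)^d$ at which interpolation by polynomials of degree at most two is uniquely solvable. By continuity, there are disjoint balls $U_1,\dots,U_J\subset(0,1)^d$ of a common volume $v_0$, and a constant $\Gamma$, such that
$$\sup_{[0,1]^d}|\pi|\le\Gamma\max_i|\pi(z_i)|\tag{4}$$
for every such polynomial $\pi$ and every choice of $z_i\in U_i$. Set
$$n_1=\lfloor n/2\rfloor,\quad c_0=\frac{2(1+\log (2J))}{v_0},\quad h=\Big(\frac{c_0}{n_1p_-}\Big)^{1/d},\quad k_0=\Big\lceil\Big(\frac{e\sqrt d\,c_0p_+}{p_-}\Big)^2\Big\rceil .$$
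Since $v_0\le1/J\le1/3$, we have $c_0>16$.

The estimator has one parameter, an integer $k\ge k_0$. We write $m=k^d$. The first $n_1$ samples are used for training and the next $n_1$ for validation.

A *block* is a closed cube of the grid $kh\mathbb Z^d$ that is contained in $\mathbb X$. It is divided into $m$ open *cells* of side $h$. A cell is *filled* if each of the scaled copies of $U_1,\dots,U_J$ inside it contains a training sample. On a filled cell, let $g$ be the polynomial of degree at most two that interpolates $\phi$ at the first training sample in each ball.

A block $Q$ is *usable* if at least $m/2$ of its cells are filled. We write $D_Q$ for the union of its filled cells.

### B. The slope of a surrogate

For a usable block $Q$ and a unit vector $v$, define
$$\lambda(Q,v)=\inf\Big\{\frac{g(q+tv)-g(q)}t:\ q,\,q+tv\in D_Q,\ t>h\Big\}.\tag{5}$$

**Lemma 2.** Let $v$ be a unit vector and $S$ a measurable subset of a block. If $S$ contains no two points $q$, $q+tv$ with $t>h$, then $|S|\le\sqrt d\,mh^d/k$.

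*Proof.* Every line parallel to $v$ meets $S$ in a set of diameter at most $h$. The projection of the block onto $v^\perp$ has $(d-1)$-dimensional volume $(kh)^{d-1}\sum_i|v_i|\le\sqrt d(kh)^{d-1}$. Apply Fubini's theorem. ∎

Since $|D_Q|\ge mh^d/2$ and $k>2\sqrt d$, Lemma 2 shows that the set in (5) is nonempty. The function $g$ is bounded and continuous on the open set $D_Q$. Hence $\lambda(Q,\cdot)$ is finite and upper semicontinuous, and it attains its maximum on the unit sphere.

### C. Implementation details

**Algorithm 1** (validated Lipschitz estimate $T_k$).

1. Construct $g$ from the training samples. If no block is usable, return $0$.
2. Choose $(\hat Q,\hat v)$ maximizing (5), breaking ties lexicographically. Put $\hat\lambda=\lambda(\hat Q,\hat v)$.
3. Let $Z$ be the number of validation samples in $D_{\hat Q}$. If $Z<m$, return $0$.
4. Let $\eta$ be the largest value of $|\phi-g|$ at these samples.
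5. Return $T_k=\max\{0,\ \hat\lambda-2\eta/h\}$.

The *abstaining* version $T_k^\infty$ returns $+\infty$ if some block is unusable or if $Z<m$. Otherwise it returns $T_k$.

*Remark 1.* All steps are semialgebraic in the data, so both estimators are measurable. For a given $k$, neither uses $s$, $K$ or $\Lambda$.

### D. Theoretical guarantees

**Theorem 1.** Let Assumption 1 hold, let $k\ge k_0$, and put $C_1=1+4(1+\Gamma)\sqrt d$.

(a) For every Lipschitz $\phi$,
$$\mathbf{Pr}(T_k>L_\phi)\le k^{-m/2}\le e^{-m}.$$

(b) If $kh\le r_0$ and $\phi$ has modulus $\omega$, then
$$\mathbf{Pr}\big(T_k<L_\phi-C_1\omega(C_{\mathbb X}kh)\big)\le2e^{-m}.$$

(c) Let $kh\le r_0$. For every Lipschitz $\phi$, we have $\mathbf{Pr}(T_k^\infty>L_\phi)\le(n/m+2)e^{-m}$. If $\phi$ has modulus $\omega$, then $T_k^\infty\ge L_\phi-C_1\omega(C_{\mathbb X}kh)$ for every realization of the samples.

*Proof.* (a) Condition on the training samples. We may assume that a usable block exists and that $\hat\lambda>L_\phi$, since otherwise $T_k\le L_\phi$. The set
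$$S=\{q\in D_{\hat Q}:\ |\phi(q)-g(q)|<(\hat\lambda-L_\phi)h/2\}$$
is now fixed. If $q$ and $q+t\hat v$ were both in $S$ with $t>h$, we would have
$$L_\phi t\ge\phi(q+t\hat v)-\phi(q)>\hat\lambda t-(\hat\lambda-L_\phi)h>L_\phi t .$$
This is impossible, so Lemma 2 applies to $S$.

If $T_k>L_\phi$, then $Z\ge m$ and $\eta<(\hat\lambda-L_\phi)h/2$. Thus at least $m$ validation samples lie in $S$. By Assumption 1 and a union bound, this has probability at most
$$\binom{n_1}{m}(p_+|S|)^m\le\Big(\frac{e\,n_1p_+\sqrt d\,h^d}{k}\Big)^m=\Big(\frac{e\sqrt d\,c_0p_+}{p_-k}\Big)^m\le k^{-m/2}.$$
Finally, $k\ge e^2$ gives $k^{-m/2}\le e^{-m}$.

(b) If a given block is unusable, then $\lceil m/2\rceil$ of its cells each contain a ball with no training sample. There are at most $(2J)^m$ choices of these cells and balls. Each choice has total volume at least $mv_0h^d/2$. Therefore
$$\mathbf{Pr}(\text{a given block is unusable})\le(2J)^me^{-c_0v_0m/2}=e^{-m}.\tag{6}$$

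Next, condition on training data for which $\hat Q$ is defined. Given the past, each validation sample falls in $D_{\hat Q}$ with probability at least $p_-mh^d/2$. Hence
$$\mathbf{Pr}(Z<m)\le e^m\,\mathbf E e^{-Z}\le\exp\big(m-(1-e^{-1})c_0m/2\big)\le e^{-m}.\tag{7}$$

Write $\bar\omega=\omega(C_{\mathbb X}kh)$ and $\Gamma'=(1+\Gamma)\sqrt d$. On a filled cell with center $z$, (M2) gives $|\phi-\pi_z|\le\sqrt d\,h\bar\omega$. Applying (4) to $g-\pi_z$ gives
$$|\phi-g|\le\Gamma'h\bar\omega\quad\text{on every filled cell}.\tag{8}$$

By (3), there is a nonrandom block $Q^*\subset\mathcal B_{C_{\mathbb X}kh}(q^*)$. On it, (M1) gives $v_*^\top\nabla\phi\ge L_\phi-\bar\omega$. If $Q^*$ is usable, integration along segments together with (8) yields
$$\hat\lambda\ge\lambda(Q^*,v_*)\ge L_\phi-\bar\omega-2\Gamma'\bar\omega .$$
Also, (8) gives $\eta\le\Gamma'h\bar\omega$, whichever block is selected. Thus $T_k\ge L_\phi-C_1\bar\omega$ whenever $Q^*$ is usable and $Z\ge m$. Now apply (6) and (7).

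(c) The sure lower bound follows from the last implication. The number of blocks is at most $|\mathbb X|/(mh^d)\le1/(p_-mh^d)\le n/m$. The bounds (6) and (7) use no smoothness, so abstention has probability at most $(n/m+1)e^{-m}$. Add the bound from (a). ∎

The following consequence can be compared directly with (1).

**Corollary 1.** Let Assumptions 1 and 2 hold and let $\phi\in\mathcal C^2$. For every $\kappa>0$ there is $\delta_0>0$, depending on $\phi$, $\kappa$, $\mathbb X$ and $p_\pm$, with the following property. For all $0<\delta\le\delta_0$ and $n\ge2$, the choice $k=\max\{k_0,\lceil(\kappa n)^{1/d}\delta\rceil\}$ gives
$$\mathbf{Pr}\big(L_\phi-\delta\le T_k\le L_\phi\big)\ge1-3\exp(-\kappa n\delta^d).$$

*Proof.* The bound is vacuous if $\kappa n\delta^d<1$. Otherwise $k\le k_0(\kappa n)^{1/d}\delta$. Since $n_1\ge n/3$, this gives $kh\le C\kappa^{1/d}\delta$. By Lemma 1, for all small $\delta$ and uniformly in $n$, we have $kh\le r_0$ and $C_1\omega(C_{\mathbb X}kh)\le\delta$. Apply Theorem 1(a),(b), noting that $m\ge\kappa n\delta^d$. ∎

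From now on, write
$$\rho=(\delta/K)^{1/s},\qquad M=(\Lambda/\delta)^{(d-1)/2}.$$
For extremely small $\beta$ we will use the $0$-valid estimator analyzed in [1],
$$T^{\rm pair}=\max_{q_i\ne q_j}\frac{|\phi(q_i)-\phi(q_j)|}{\|q_i-q_j\|}.$$
The next lemma replaces the two cones in the proof of (1) by many parallel tubes. It is a birthday argument of the kind used in monotonicity testing [10].

**Lemma 3.** Let Assumption 1 hold, let $\phi\in\mathcal F_s(K,\Lambda)$, and let $0<\delta\le c\min\{K,\Lambda\}$ with $c$ sufficiently small. Then
$$\mathbf{Pr}(T^{\rm pair}<L_\phi-\delta)\le\exp\big(-c\min\{n\rho^d,\ (n\rho^d)^2/M\}\big).$$

*Proof.* We may assume $L_\phi>\delta$. Put $\Delta=\delta/3$ and $r=(\Delta/K)^{1/s}/C_{\mathbb X}$. By (3) and Lemma 1, $\mathbb X$ contains a cube of side $r$, with an edge parallel to $v_*$, on which $v_*^\top\nabla\phi\ge L_\phi-\Delta$.

Since $\|\nabla\phi\|\le L_\phi$, the component of $\nabla\phi$ orthogonal to $v_*$ has norm at most $\sqrt{2L_\phi\Delta}$ on this cube. In any direction making an angle $\vartheta\le\sqrt{\Delta/\Lambda}$ with $v_*$, the derivative of $\phi$ there is therefore at least
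$$(L_\phi-\Delta)(1-\vartheta^2/2)-\vartheta\sqrt{2L_\phi\Delta}\ \ge\ L_\phi-\delta .$$

Cut the cube into $M'=\lceil3\sqrt{d\Lambda/\Delta}\,\rceil^{d-1}\asymp M$ congruent tubes parallel to $v_*$, with cubical cross-sections. Let $V_i^-$ and $V_i^+$ be the first and last thirds of tube $i$. Every chord from $V_i^-$ to $V_i^+$ satisfies the angle condition, so its slope is at least $L_\phi-\delta$.

Put $\tau=n_1p_-r^d/(3M')$. Let $E_i$ be the event that the first $n_1$ samples miss $V_i^-$, and let $W$ be the number of sets $V_i^-$ that they hit. Conditioning on these samples bounds the failure probability by
$$\mathbf Ee^{-\tau W}=\mathbf E\prod_i\big(e^{-\tau}+(1-e^{-\tau})\mathbf 1_{E_i}\big)\le\big(e^{-\tau}(2-e^{-\tau})\big)^{M'}.$$
For the last step, expand the product and note that any $j$ of the events $E_i$ occur together with probability at most $e^{-j\tau}$. The result follows from
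$$\tau-\log(2-e^{-\tau})\ge\tau-1+e^{-\tau}\ge\tfrac13\min\{\tau,\tau^2\}.\qquad∎$$

### E. Optimal sample complexity

Put $a=\log(1/\beta)$ and $\ell=\log(1/\epsilon)$. We use the conventions $\log(1/0)=\infty$ and $a/\log a=\infty$ when $a=\infty$.

**Theorem 2.** Let $d\ge1$ and $s\in(0,2]$. There is $c_*>0$ such that, whenever $0<\delta\le c_*\min\{K,\Lambda\}$ and $\beta,\epsilon\in[0,1/20]$ are not both zero,
$$N(\delta,\beta,\epsilon)\asymp(K/\delta)^{d/s}\,(\Theta_1+\Theta_2),$$
where
$$\Theta_1=\min\{\ell,\ a+\log(K/\delta)\},\qquad\Theta_2=\min\{a/\log a,\ \sqrt{M\ell}\}.$$
The constants depend only on $d$, $s$ and $\mathbb X$. The same order of sample size suffices under Assumption 1, with constants that also depend on $p_\pm$.

*Proof of the upper bound.* Given $k\ge k_0$, take $n=\lceil C_2m\rho^{-d}\rceil$. Then $(kh)^d\le3c_0\rho^d/(C_2p_-)$. For a large constant $C_2$, it follows that $kh\le r_0$ and $C_1K(C_{\mathbb X}kh)^s\le\delta$. For every $t\ge1$ there is $k\ge k_0$ with $t\le m\le k_0^dt$. We compare three estimators, each when its bound is finite.

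(i) Choose $m$ in this way with $t=\ell+1+4da/\log a$. Since $a/\log a\ge\sqrt a$, we have $\log m\ge\frac12\log a$. Hence
$$\frac m2\log k=\frac{m\log m}{2d}\ge a.$$
Also $2e^{-m}\le\epsilon$. By Theorem 1(a),(b), $T_k$ is valid and accurate with $C\rho^{-d}(\ell+a/\log a)$ samples.

(ii) By Lemma 3, $T^{\rm pair}$ is valid and accurate with $C\rho^{-d}(\ell+\sqrt{M\ell})$ samples.

(iii) Choose $m$ with $t=a+\log(C_2\rho^{-d}+3)$. By Theorem 1(c), $T_k^\infty$ is $\beta$-valid and $(\delta,0)$-accurate with $C\rho^{-d}(a+\log(K/\delta))$ samples.

If $\Theta_1=\ell$, use the better of (i) and (ii). Otherwise use (iii).

*Proof of the lower bound.* Let $T$ be valid and accurate with $n$ independent uniform samples. Step 2 below is a hidden-bump argument, a standard device in this subject. Step 3 compares two mixtures, following Le Cam's method.

**Step 1: test functions.** Fix a smooth $\zeta:\mathbb R^d\to[0,1]$ that is positive exactly on $(-1,1)^d$ and has $\zeta(0)=1$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes outside $(-1,1)$ and satisfies $\sum_{j\in\mathbb Z}\chi(t-j)=1$. For a vector argument, $\chi$ denotes the product over coordinates.

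Set $L_0=\Lambda/2$, $\theta=\sqrt{\delta/L_0}\le1$ and $R=C_3\rho$, with $C_3$ chosen below. For a cube $Q=z+(-R,R)^d\subset\mathbb X$ not containing the origin, define
$$\phi_F(q)=L_0q^{(1)}+\delta R\,\zeta(y)F(y),\qquad y=(y_1,y')=(q-z)/R .$$
Then $\nabla\phi_F=L_0e_1+\delta\nabla_y(\zeta F)$. For coefficients $\xi_i,\xi_j'\in[-1,1]$ and a width $w\in(0,1]$, let
$$F_0(y)=H\sum_{i\in\mathbb Z^{d-1}}\xi_i\,\chi(y'/\theta-i),$$
$$F_1(y)=\frac H4\sin\frac{16y_1}H+c_1w^3\sum_{j\in\mathbb Z}\xi_j'\,\chi(y_1/w-j).$$
The family $F_0$ is needed only for $d\ge2$.

Choose the constant $H>0$ so small that $|\partial_1(\zeta F_0)|\le1/2$ and $\|\nabla_{y'}(\zeta F_0)\|\le1/(2\theta)$ for all coefficients. Then
$$\|\nabla\phi_{F_0}\|^2\le(L_0+\delta/2)^2+\delta L_0/4\le(L_0+\delta)^2,$$
so
$$L_{\phi_{F_0}}\le L_0+\delta.\tag{9}$$

Choose $0<c_1\le H/4$ so small that the first three derivatives of the second term of $F_1$ are bounded by $1$, for all $w$ and all coefficients. Then $|F_1|\le H/2$. Since $\nabla\zeta(0)=0$, we also have $\partial_1(\zeta F_1)(0)\ge3$.

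The derivatives of $\zeta F_1$ up to order three are bounded by a constant. Hence the Hölder constant of $\phi_{F_1}$ in Definition 1 is at most $C\delta R^{-s}$, which is at most $K$ when $C_3$ is large. The gradient of $\phi_{F_1}$ has norm at most $L_0+C\delta\le\Lambda$ everywhere, and norm $L_0$ outside $Q$. Consequently
$$\phi_{F_1}\in\mathcal F_s(K,\Lambda),\qquad L_{\phi_{F_1}}\ge L_0+3\delta.\tag{10}$$

Let $\nu=n|Q|/|\mathbb X|\asymp n\rho^d$. It suffices to prove $\nu\ge c\Theta_1$ and $\nu\ge c\Theta_2$.

**Step 2: empty cubes.** For small $c_*$, the domain contains $J_0\ge\max\{2,c\rho^{-d}\}$ disjoint cubes of the above form, and $\log J_0\ge c\log(K/\delta)$. Let $E_j$ be the event that cube $j$ contains no sample. Then
$$p_0:=\mathbf{Pr}(E_j)\ge e^{-2\nu},\qquad\mathbf{Pr}(E_i\cap E_j)\le p_0^2\quad(i\ne j).$$

Let $T_0$ be the output of the estimator for the linear function $L_0q^{(1)}$. Validity gives $\mathbf{Pr}(T_0>L_0)\le\beta$. On $E_j$, the data agree with those of a function (10) built on cube $j$. Accuracy therefore gives $\mathbf{Pr}(E_j\cap\{T_0\le L_0\})\le\epsilon$.

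With $J'=\min\{J_0,\lfloor1/p_0\rfloor\}$, Bonferroni's inequality yields
$$J'p_0/2\le\mathbf{Pr}(E_1\cup\dots\cup E_{J'})\le\beta+J'\epsilon .$$
Thus $p_0\le4\epsilon$ or $J'p_0\le4\beta$. In the second case $J'=J_0$, because $p_0\lfloor1/p_0\rfloor\ge1/2>4\beta$. Hence $e^{-2\nu}\le4\max\{\epsilon,\beta/J_0\}$. Since $a,\ell\ge\log20>2\log4$,
$$\nu\ge\tfrac14\min\{\ell,\ a+\log J_0\}\ge c\,\Theta_1.\tag{11}$$

If $a\le\ell$, then $\Theta_2\le a\le\Theta_1$. If $\ell<a$ and $d=1$, then $\Theta_2\le\sqrt\ell\le\Theta_1$. It remains to treat $d\ge2$ and $\beta<\epsilon$, where (11) gives $\nu\ge\ell/4$.

**Step 3: separated samples.** Put $b=\lceil2\nu\rceil$, so that $\ell/2\le b\le4\nu$. Put $M_0=(2\theta)^{1-d}\asymp M$. If $b^2>M_0\ell/8$, then $\nu\ge c\Theta_2$ and we are done. Assume therefore that $b^2\le M_0\ell/8$. This implies $b\le M_0/4$.

Fix one cube $Q$ and take $w=1/(2b^2)$. Let $\mathcal G$ be the event that $Q$ contains at most $b$ samples and that any two of them, in the coordinates $y$, satisfy
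$$|y_1-\tilde y_1|\ge2w,\qquad\|y'-\tilde y'\|_\infty\ge2\theta.\tag{12}$$

By Markov's inequality, the count is at most $b$ with probability at least $1/2$. Given which samples fall in $Q$, their coordinates are independent and uniform on $(-1,1)$. For at most $b$ samples, the first condition in (12) fails with probability at most $\binom b2 2w\le1/2$. The second holds with probability at least
$$\prod_{j=0}^{b-1}(1-j/M_0)\ge e^{-b^2/M_0}\ge\epsilon^{1/8}.$$
The two conditions involve independent coordinates, so
$$\mathbf{Pr}(\mathcal G)\ge\tfrac14\epsilon^{1/8}.\tag{13}$$

Now draw all coefficients uniformly from $[-1,1]$, independently of one another and of the samples. Let $\mathbf{Pr}_0$ and $\mathbf{Pr}_1$ be the resulting laws for $\phi_{F_0}$ and $\phi_{F_1}$. Fix sample locations in $\mathcal G$.

Outside $Q$, the observations are the same under both laws. Inside $Q$, observing $\phi_F$ is equivalent to observing $F$, because $\zeta>0$ there. By (12), different samples involve disjoint sets of coefficients. The observed values of $F$ are thus independent under each law.

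Under $\mathbf{Pr}_1$, each value lies in $[-H/2,H/2]$. One of its coefficients has weight at least $c_1w^3/2$, so its density is at most $1/(c_1w^3)=8b^6/c_1$.

Under $\mathbf{Pr}_0$, each value is $H$ times a convex combination $\sum_i\sigma_i\xi_i$ of at most $2^{d-1}$ coefficients. Relabel them so that $\sigma_1\ge2^{1-d}$. At a point $|t|\le1/2$, the combination has density
$$\frac1{2\sigma_1}\mathbf{Pr}\Big(\Big|t-\sum_{i\ge2}\sigma_i\xi_i\Big|\le\sigma_1\Big)\ge\tfrac12\,2^{-d2^{d-1}}.$$
Indeed, if $|\xi_i-t|\le2^{-d}$ for all $i\ge2$, the absolute value above is at most $\sigma_1/2+2^{-d}\le\sigma_1$.

Multiplying these density bounds shows that $\mathbf{Pr}_1\le(C_4b^6)^b\,\mathbf{Pr}_0$ on $\mathcal G$, for a constant $C_4\ge1$. By (10), accuracy gives $\mathbf{Pr}_1(T\le L_0+\delta)\le\epsilon$. By (9), validity gives $\mathbf{Pr}_0(T>L_0+\delta)\le\beta$. Together with (13), this gives
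$$\tfrac14\epsilon^{1/8}\le\epsilon+(C_4b^6)^b\beta .$$

Suppose $b\log(C_4b^6)\le a/8$. Then the right side is at most $\epsilon+\beta^{7/8}\le2\epsilon^{7/8}$. This forces $\epsilon\ge1/16$, a contradiction. Hence $b\log(C_4b^6)>a/8$.

If $b\le a$, then $\log(C_4b^6)\le C\log a$, so $b\ge ca/\log a$. If $b>a$, the same conclusion is immediate because $\log a>1$. Thus $\nu\ge c\Theta_2$. ∎

*Remark 2.* For $s=1$ and fixed $K,\Lambda$, Theorem 2 gives the following orders.

| Requirement | Order of $N$ |
|---|---|
| $\beta=\epsilon>0$ | $\delta^{-d}\log(1/\epsilon)$ |
| $\epsilon=1/20$ | $\delta^{-d}\min\Big\{\dfrac{\log(1/\beta)}{\log\log(1/\beta)},\ \delta^{-(d-1)/4}\Big\}$ |
| $\epsilon=0$, $\beta>0$ | $\delta^{-d}\log\dfrac1{\beta\delta}$ |

The bound (1) requires order $\delta^{-(2d-1)}\log(1/\epsilon)$ samples. Unlike $T^{\rm pair}$, the estimator $T_k$ may exceed $L_\phi$ with small probability. For $d\ge2$, the second row shows that this is unavoidable at the rate $\delta^{-d}$. The probability can nevertheless be lowered from $\epsilon$ to $\epsilon^{\log\log(1/\epsilon)}$ without changing the order of $N$.

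## IV. Safe Initialization in ADP

Let the stage cost satisfy $0\le\mathcal U(x,u)\le C_{\mathcal U}(\|x\|^2+\|u\|^2)$, and fix a decay rate $\alpha\in(0,1)$. Call $u=K_0x$ *safe* if it makes the origin of (2) globally exponentially stable with rate $\alpha$ and has finite total cost from every initial state. A safe policy is admissible, as policy iteration requires.

With $A_0=A+BK_0$, the design condition of [1, Theorem 2] at level $l\ge0$ asks for $P\succ0$, $K_0$ and $\mu>0$ such that
$$\begin{bmatrix}A_0^\top PA_0-\alpha^2P+\mu l^2C_q^\top C_q&A_0^\top PG\\ G^\top PA_0&G^\top PG-\mu\end{bmatrix}\preceq0.\tag{14}$$
Feasibility at one level implies feasibility at all smaller levels. Let $\bar l$ be the supremum of the feasible levels, with $\bar l=0$ if there are none.

The design needs $l\ge L_\phi$. In [1], overestimation by the kernel estimator is supported by experiments. The following procedure comes with a proof.

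**Algorithm 2** (safe initialization). Compute an estimate $T$. If $T<\infty$ and (14) is feasible at $l=T+\delta$, release the resulting policy $u=K_0x$. Otherwise release no policy.

**Theorem 3.** Let $T$ be $\beta$-valid and $(\delta,\epsilon)$-accurate for the sampling scheme in use.

(a) If $\phi\in\mathcal F_s(K,\Lambda)$, Algorithm 2 releases an unsafe policy with probability at most $\epsilon$.

(b) If $\phi$ is any Lipschitz function with $L_\phi+\delta<\bar l$, it releases a policy with probability at least $1-\beta$.

*Proof.* (a) With probability at least $1-\epsilon$, we have $l\ge L_\phi$. Assumption 2 and $\phi(0)=0$ then give $|\phi(C_qx)|\le l\|C_qx\|$ for all $x$. As in [1], put $V(x)=x^\top Px$ and evaluate the quadratic form (14) at $(x_t,\phi(q_t))$. This gives
$$V(x_{t+1})-\alpha^2V(x_t)\le-\mu\big(l^2\|q_t\|^2-\phi(q_t)^2\big)\le0 .$$
The state therefore decays at rate $\alpha$, and the total cost is bounded by a geometric series.

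(b) With probability at least $1-\beta$, we have $T+\delta\le L_\phi+\delta<\bar l$, so (14) is feasible. ∎

*Remark 3.* Let Assumption 1 hold, let $\phi\in\mathcal F_s(K,\Lambda)$ with $s$ and $K$ known, and let $\delta$ and $\beta>0$ be as in Theorem 2. With $T=T_k^\infty$ and $O\big((K/\delta)^{d/s}\log(K/(\beta\delta))\big)$ samples, every released policy is safe. The randomness of the data can prevent a release, but it cannot cause an unsafe one.

## V. Examples

The test functions in Theorem 2 vary with $\delta$. The next result gives lower bounds for fixed functions, which is the setting of (1) and Corollary 1.

**Proposition 1.** Let the origin be interior to $\mathbb X$, let sampling be independent and uniform, and let $s\in(1,2]$. The function
$$\phi_s(q)=\frac{q^{(1)}}{1+\|q\|^s}$$
is $\mathcal C^2$, satisfies Assumption 2, and has Lipschitz constant $1$. On data from $\phi_s$, every $\beta$-valid estimator satisfies
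$$\mathbf{Pr}(T\ge1-\delta)\le\beta+Cn\delta^{d/s}\qquad(0<\delta\le1/4).$$

*Proof.* Near the origin, $\nabla\phi_s=e_1+O(\|q\|^s)$ and the second derivatives are $O(\|q\|^{s-1})$. Hence $\phi_s\in\mathcal C^2$.

Splitting the gradient of $q^{(1)}f(\|q\|)$ into radial and tangential parts bounds its norm by $\max\{|f(t)|,|f(t)+tf'(t)|\}$, where $t=\|q\|$. For $f(t)=1/(1+t^s)$ we have $-2f\le tf'\le0$. Thus $\|\nabla\phi_s(q)\|\le f(\|q\|)\le1$, with equality at the origin.

Replace $f$ by $\min\{f,1-2\delta\}$. The resulting function is $(1-2\delta)$-Lipschitz, so on its data $\mathbf{Pr}(T\ge1-\delta)\le\beta$. It differs from $\phi_s$ only where $\|q\|^s<4\delta$. Some sample falls in that ball with probability at most $Cn\delta^{d/s}$. ∎

Letting $s\downarrow1$ shows that no $\frac1{20}$-valid estimator can replace the exponent $d$ in Corollary 1 by a smaller one, even with constants that depend on $\phi$. For $s=2$, the function is real analytic and still requires order $\delta^{-d/2}$ samples. Smoothness beyond the range of Theorem 2 therefore does not lower the power of $1/\delta$ for valid estimators.

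## VI. Conclusions

Checking a local surrogate on held-out data gives a lower confidence bound on the Lipschitz constant that requires no smoothness for its validity. For $\mathcal C^2$ nonlinearities satisfying Assumption 2, it lowers the exponent in [1, Theorem 1] from $2d-1$ to the optimal value $d$. Theorem 2 determines the cost of both error probabilities on the Hölder classes.

The results assume noiseless values and known system matrices. The constants, including $k_0$, are large and have not been optimized, and we report no numerical experiments. Practical constants, measurement noise and an unknown $C_q$ are left for future work.
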